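# The Price of Incentive-compatible Collusion-resistance in Randomized Fee Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira, Gafni and Resnick proposed that a transaction fee mechanism should only have to resist collusions that are themselves incentive-compatible and individually rational (IC+IR), and they solved the single-bidder case. We determine the welfare cost of this requirement with many bidders. We consider randomized mechanisms that are incentive-compatible for users and for the miner, with $k$ slots and a known, finitely supported, possibly correlated prior with values in $[1,M]$. Collusions may also randomize.

For anonymous mechanisms and exchangeable priors, resisting the coalition of the miner and all users costs a worst-case factor of $\Theta(\log(2+\frac{\log^* M}{k}))$ in welfare. For a single item this is $\Theta(\log\log^* M)$. Resisting smaller coalitions, which may censor outsiders, costs $\Omega(\sqrt{\log M/k})$ whenever $\log M\ge k^2$. The two notions coincide for one bidder, but are far apart in general.

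## 1 Introduction

Roughgarden [13] asked for a transaction fee mechanism (TFM) that is incentive-compatible for users (DSIC), incentive-compatible for the miner (MMIC), and immune to off-chain agreements (OCA). Chung and Shi [4] studied the stronger requirement of side-contract proofness (SCP). With finite blocks, both lead to impossibility theorems [3,4,6].

Ferreira, Gafni and Resnick [5] observed that these theorems let colluders trust each other completely. They counted only collusions that no party can exploit and that every party wants to join. For one bidder with a regular prior, the mechanisms that survive are posted prices up to the monopoly price.

Their proposal was meant to make good mechanisms possible again. Whether it does depends on congested blocks, where many users compete and the level of demand varies. We show that the answer is governed by how much the protocol can safely pay the miner. Three examples explain why.

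**Example 1.1 (Burning invites collusion, informal).** Run a second-price auction and burn the payment. This is DSIC, MMIC and efficient.

*However*, when many bidders have similar values, almost all the welfare is burnt. The bidders prefer a free lottery, and the miner has nothing to lose by running one. To remove this motive, the protocol should pay the miner when bids are close, without rewarding fake bids.

**Example 1.2 (Paying the miner, informal).** A lone bidder has a value $b_1$ at one of $L\approx\log M$ scales. Offering her probability $1/L$ at each of the unit prices $1,2,4,\dots$ earns about $b_1/L$. Averaged over scales, this cannot be improved by more than a constant.

*However*, suppose there is a second bid $b_2\le b_1$. Prices below $b_1/L$ are now irrelevant, since the miner already earns that much. Only $\log L$ scales remain, which suggests a revenue of $b_2/\log L$. A third bid suggests $b_3/\log\log L$. After about $\log^* M$ bids, a constant fraction should be within reach.

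**Example 1.3 (The losers' offer, informal).** A large crowd values inclusion at $t$, and one bidder values it much more. A small part of the crowd expects almost nothing, so it will gladly buy the whole block for nearly $t$ per slot. To resist such offers, the protocol must pay the miner that rate.

*However*, the miner can fake a crowd at any level. If the high bidder is usually served when a crowd is present, the miner can then extract more from her than any truthful single-bidder mechanism could.

Gafni and Yaish [6], whose randomized model we use, showed that single-item DSIC+MMIC mechanisms resisting trusted OCAs are at most $0.842$-efficient in the worst case. Shi, Chung and Wu [14] bounded welfare under approximate resistance to trusted side contracts. Ganesh, Thomas and Weinberg [7,8] studied off-chain mechanisms that the miner commits to, and constructed randomized finite-block mechanisms for bounded values, including ones that resist the coalition of everyone. Zhang, Park and Wu [15] instead restrict the harm that a coalition may cause. We know of no published welfare bound for the IC+IR notions with several bidders.

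Several of our tools are borrowed:

- The lotteries in Proposition 3.3 and the hazard-rate bound (4) come from Hartline and Roughgarden's work on money burning [9]. McAfee and McMillan [11] had shown that cartels without transfers prefer lotteries.
- Lemma 3.4 is the incentive-efficiency idea of Holmström and Myerson [10].
- The collusion in Section 4 contains an equal cost-sharing rule of the kind studied by Moulin [12].
- The recursion in Lemma 4.3 resembles the $\log^*$ lower bound of Bun et al. [2] for privately learning thresholds.
- Example 1.3 is a core constraint in the sense of Ausubel and Milgrom [1]. Using fake bids to reduce to a single bidder follows [6].

### 1.1 Our Results

Throughout, mechanisms may use coins that the miner cannot bias. Priors are known and finitely supported, with nonzero values in $[1,M]$.

First, every such prior admits a DSIC+MMIC+(IC+IR)-OCA-proof mechanism whose welfare is within a factor
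$$O\big(\log(2+\log^* M/k)\big)$$
of optimal (Theorem 3.5). This holds for any number $n$ of bidders and any correlation, and the factor is constant once $k\ge\log^* M$. The same argument with a random posted price gives only $O(\log M)$, and with the lotteries of [9] only $O(\log(2+n/k))$. The new ingredient is an explicit prior-free mechanism that realizes Example 1.2. The resistant mechanism itself depends on the prior and is obtained by compactness.

Second, this bound is tight for anonymous mechanisms, for all $k$ and $M$, when collusions may randomize (Theorem 4.5).

Third, if $\log M\ge k^2$, there is a prior under which every DSIC+MMIC+(IC+IR)-SCP mechanism loses a factor $\Omega(\sqrt{\log M/k})$ (Theorem 5.2). This needs no anonymity and uses only deterministic collusions, which censor outsiders. We do not prove a matching upper bound.

Both lower bounds use exchangeable priors in which the level of demand is random.

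## 2 Model and Preliminaries

We use the model of [5], with $k$ slots and with randomization as in [6]. The rules may read all submitted bids, and their coins are tossed after the miner acts. Logarithms are in base 2, $M\ge2$, and $\log^* M$ is the number of logarithms needed to bring $M$ to at most 1.

### 2.1 Transaction Fee Mechanisms

A profile is a vector $b\in\mathbb R_+^n$, where $b_i=0$ means that bidder $i$ is absent. We write $b\setminus T$ for $b$ with the entries in $T$ set to zero. The $q$-th highest bid is $b_{(q)}$, taken to be zero if $q>n$, and $\mathrm{OPT}(b)=\sum_{q\le k}b_{(q)}$.

**Definition 2.1 (Mechanism).** A mechanism specifies inclusion probabilities $x_i(b)\in[0,1]$, expected payments $p_i(b)$ and an expected total burn $\beta(b)$. We require $x_i(b)=0$ when $b_i=0$, and
$$\sum_i x_i(b)\le k,\qquad 0\le p_i(b)\le b_ix_i(b),\qquad 0\le\beta(b)\le\sum_ip_i(b).$$
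It is *anonymous* if permuting the bids permutes $x$ and $p$ and preserves $\beta$. In that case we treat profiles as multisets of positive bids.

We use the following quantities:

- the total allocation $Q=\sum_ix_i$;
- the welfare $W=\sum_ib_ix_i$;
- the miner's revenue $R=\sum_ip_i-\beta$;
- the bidders' utility $U=W-\sum_ip_i$;
- the joint utility $J=U+R=W-\beta$.

### 2.2 The TFM Desiderata

**Definition 2.2 (DSIC, MMIC).** A mechanism is DSIC if, for all $i$, $v$ and $b_{-i}$, the bid $b_i=v$ maximizes $vx_i(b)-p_i(b)$. It is MMIC if
$$R(b)\ge\sum_{i\in A}p_i(b')-\beta(b')$$
whenever $b'$ agrees with $b$ on the set $A$.

Here $A$ is the set of real bids that the miner keeps, and the other bids in $b'$ are fake. We use the standard fact that DSIC makes $x_i$ nondecreasing in $b_i$.

**Lemma 2.3.** *Rules under which absent bidders pay nothing are MMIC if and only if, for all $b$ and $T$,*
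$$0\le R(b)-R(b\setminus T)\le\sum_{i\in T}p_i(b).\tag{1}$$

*Proof.* The two inequalities say that neither omitting $T$ from $b$ nor adding $T$ to $b\setminus T$ is profitable. Conversely, let $T$ be the complement of $A$. Then
$$R(b)\ge R(b\setminus T)=R(b'\setminus T)\ge R(b')-\sum_{i\in T}p_i(b').\qquad\square$$

### 2.3 Incentive-Compatible and Individually-Rational Collusion

**Definition 2.4 (Collusion).** A collusion of the miner with a set $C$ of *members* maps each reported profile $b$ to a finitely supported lottery over pairs $(c,A)$. The profile $c$ is submitted to the mechanism. The set $A\subseteq\{i:b_i>0\}$ consists of the positions that carry real transactions, and $c_i=b_i$ for $i\in A\setminus C$. All other bids in $c$ are fake and are paid for by the miner.

The miner also transfers $t_i(b)\in\mathbb R$ to each member who is present, and $t_i(b)=0$ for everyone else. The *induced rules* are
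$$\tilde x_i(b)=\mathbb E[x_i(c)\mathbf 1_{i\in A}],\qquad \tilde p_i(b)=\mathbb E[p_i(c)\mathbf 1_{i\in A}]-t_i(b),\qquad\tilde\beta(b)=\mathbb E[\beta(c)].$$

**Definition 2.5 (IC+IR).** A collusion is *IC* if its induced rules are MMIC and, for every member, are DSIC and satisfy $\tilde p_i\le b_i\tilde x_i$. It is *IR* for a prior if, in expectation, the miner and all members are at least as well off as without it, and one of them is strictly better off.

A mechanism is *(IC+IR)-OCA-proof* if it admits no IC+IR collusion with $C=[n]$. It is *(IC+IR)-SCP* if it admits none with any nonempty $C$.

**Remark 2.6.** These are the notions of [5], with the following conventions.

- Collusions in [5] are deterministic. Ours may toss coins after the reports are fixed, just as the mechanism does.
- A collusion cannot tell a fake report from a real one, as in the second motivating example of [5].
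- The definition in [5] allows omissions but asks that outsiders' bids be preserved. We read this as in the usual SCP notion [4]: their bids may be omitted but not altered. This matters only in Section 5.
- Fixing $n$ is for convenience. Sections 3 and 4 apply equally to anonymous mechanisms and anonymous collusions defined on profiles of every finite length.

**Definition 2.7 (Price of collusion-resistance).** For a prior, take the infimum of $\mathbb E[\mathrm{OPT}]/\mathbb E[W]$ over anonymous DSIC+MMIC+(IC+IR)-OCA-proof mechanisms. Let $\mathrm{Price}(k,M)$ be the supremum of this quantity over all $n$ and all exchangeable, finitely supported priors on $(\{0\}\cup[1,M])^n$ with $\mathbb E[\mathrm{OPT}]>0$.

## 3 The Grand Coalition: Upper Bound

We first make Example 1.2 precise. Let $L=1+\lceil\log M\rceil$ and $m=k+\log^* M$. The *levels* are $1,2,4,\dots,2^{L-1}$.

The *band* of $y\in[0,1]$ is the largest $j\in\{1,\dots,L\}$ with $y\le2^{1-j}$. Put $\psi(y)=1/j^2$ for this $j$, so that $\psi$ is nondecreasing. Define
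$$f(0)=0,\qquad f(N)=\min\Big\{1,\ f(N-1)+\frac{\psi(f(N-1))}{m}\Big\},$$
and let $h$ be the least $N$ with $f(N)=1$.

**Lemma 3.1.** $m\le h=O(m)$.

*Proof.* Each step adds at most $1/m$, so $h\ge m$.

At most $1+mj^22^{1-j}$ of the first $h$ steps start in band $j$. Since $\sum_jj^22^{1-j}\le12$, it follows that $h$ is at most $12m$ plus the number of bands visited.

The band never increases. After a step from band $j$ we have $f\ge1/(mj^2)$, so the new band is at most $1+\log m+2\log j$. For $j\ge m$ this is at most $1+3\log j$. Hence the band falls to at most $\max\{m,16\}$ within $O(\log^*L)$ steps, and $O(m)$ bands are visited in total. $\square$

For $N\ge1$ set
$$g(N)=\frac{\psi(f(N-1))}{m}\cdot\min\Big\{1,\frac hN\Big\}.$$
Each of the first $N$ increments of $f$ is at most $\psi(f(N-1))/m$. If $N\ge h$, only $\max\{0,r-N+h\}\le rh/N$ of the last $r$ of them are nonzero. Therefore
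$$f(N)-f(N-r)\le r\,g(N)\qquad(0\le r\le N).\tag{2}$$

**The level mechanism.** Let $N_b(\ell)$ be the number of bids that are at least $\ell$, and put
$$\Phi(b)=\max_{\text{levels }\ell}\ \ell\, f(N_b(\ell)),\qquad\sigma=\frac{km}{2h}.$$

1. For a bidder $i$ and a level $\ell$, let $N=1+N_{b\setminus\{i\}}(\ell)$. The level is *open* to $i$ if $\ell f(N)\ge\Phi(b\setminus\{i\})$.
2. At every open level $\ell\le b_i$, bidder $i$ buys inclusion probability $\sigma g(N)$ at unit price $\ell$.
3. The miner receives $\sigma\Phi(b)$, and the remaining payments are burnt.

**Proposition 3.2.** *The level mechanism is feasible, anonymous, DSIC and MMIC. On profiles with nonzero bids in $[1,M]$, its revenue is at least $\frac m{4h}\,k\,b_{(h)}$.*

*Proof.* Anonymity is clear. The offers made to $i$ depend only on $b_{-i}$, and a truthful bid accepts exactly those priced at most her value. This gives DSIC and $p_i\le b_ix_i$.

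*Feasibility.* Let $\ell_1<\ell_2<\cdots$ be the levels at which something is sold, and let $N_a=N_b(\ell_a)$. Take a bidder $i$ who buys at $\ell_1$. For every $a$,
$$\ell_1\ge\ell_1f(N_1)\ge\Phi(b\setminus\{i\})\ge\ell_af(N_a-1).$$
Thus $f(N_a-1)\le2^{1-a}$. As $a\le L$, this gives $\psi(f(N_a-1))\le a^{-2}$. Using $\sum_aa^{-2}\le2$, every bidder receives at most $2\sigma/m=k/h\le1$. The total allocation is at most
$$\sigma\sum_aN_ag(N_a)\le\frac{2\sigma h}m=k.$$

*MMIC.* Removing bids cannot increase $\Phi$, which is the first half of (1). For the second half we may assume $\Phi(b)>0$. Let $\ell$ attain $\Phi(b)$, and let $N=N_b(\ell)$. Since $\ell f(N)=\Phi(b)\ge\Phi(b\setminus\{i\})$, level $\ell$ is open to each of these $N$ bidders. Each of them therefore pays at least $\sigma\ell g(N)$. If $T$ contains $r$ of them, then by (2),
$$\sigma\Phi(b)-\sigma\Phi(b\setminus T)\le\sigma\ell\big(f(N)-f(N-r)\big)\le r\sigma\ell g(N)\le\sum_{i\in T}p_i(b).$$
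Taking $T=[n]$ also shows that the burn is nonnegative.

*Revenue.* If $b_{(h)}>0$, the largest level $\ell\le b_{(h)}$ has $\ell\ge b_{(h)}/2$ and $f(N_b(\ell))=1$. $\square$

This mechanism does well when the $h$-th bid is comparable to the top bids. Otherwise there is a gap among the top $h$ bids, and a lottery can exploit it.

**Proposition 3.3.** *There is an anonymous, prior-free DSIC+MMIC mechanism with*
$$\mathrm{OPT}(b)\le O\big(\log(2+\log^* M/k)\big)\cdot J(b)$$
*on every profile with nonzero bids in $[1,M]$.*

*Proof.* For $q\ge k$, the *$q$-lottery* selects the $q$ highest positive bids (all of them if there are fewer), breaking ties uniformly. It sells each of them probability $k/q$ at unit price $b_{(q+1)}$ and burns all payments. It is a scaled Vickrey auction, so it is DSIC. It is MMIC by (1), since $R\equiv0$. Its joint utility is
$$J_q=\frac kq\sum_{a\le q}\big(b_{(a)}-b_{(q+1)}\big).$$
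In particular, $J_k=\mathrm{OPT}-kb_{(k+1)}$ and $2J_{2q}\ge k(b_{(q+1)}-b_{(2q+1)})$. With $d=\lceil\log(h/k)\rceil$, telescoping gives
$$J_k+2\sum_{a=1}^dJ_{2^ak}\ \ge\ \mathrm{OPT}-kb_{(h)}.$$
The joint utility of the level mechanism is at least its revenue. Mix these $d+1$ lotteries and the level mechanism with probabilities proportional to $1,2,\dots,2,4h/m$. Mixing preserves DSIC and MMIC, and the mixture has
$$J\ge\frac{\mathrm{OPT}}{1+2d+4h/m}.$$
Lemma 3.1 completes the proof. $\square$

**Lemma 3.4.** *For every finitely supported prior, some mechanism maximizes $\mathbb E[J]$ among DSIC+MMIC mechanisms. Every maximizer is (IC+IR)-OCA-proof. If the prior is exchangeable, some maximizer is anonymous.*

*Proof.* At each profile, $(x,p,\beta)$ ranges over a compact set. DSIC and MMIC are closed linear conditions. The mechanisms in question thus form a convex set that is compact in the product topology, and $\mathbb E[J]$ is continuous and linear on it. So a maximizer exists. For an exchangeable prior, averaging it over permutations gives an anonymous maximizer.

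Consider an IC collusion with $C=[n]$. Its induced rules satisfy (1). Taking $T=\{i\}$ gives $\tilde p_i\ge0$, and taking $T=[n]$ gives $0\le\tilde\beta(b)-\tilde\beta(0)\le\sum_i\tilde p_i(b)$. Hence $(\tilde x,\tilde p,\tilde\beta-\tilde\beta(0))$ is a DSIC+MMIC mechanism, and its joint utility is at least that of the collusion. If the collusion were IR, summing over the parties would show that this exceeds the maximum. $\square$

Since $W\ge J$, Proposition 3.3 and Lemma 3.4 give the upper bound.

**Theorem 3.5.** *For every finitely supported prior on $(\{0\}\cup[1,M])^n$, there is a DSIC+MMIC+(IC+IR)-OCA-proof mechanism with*
$$\mathbb E[\mathrm{OPT}]\le O\big(\log(2+\log^* M/k)\big)\cdot\mathbb E[W].$$
*It can be chosen anonymous if the prior is exchangeable.*

## 4 The Grand Coalition: Lower Bound

We first show that with far fewer than $\log^* M$ bids, the miner earns almost nothing at a typical scale. We then build a collusion against any anonymous mechanism with high welfare. Parameters are chosen afresh in this section and the next.

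### 4.1 Revenue at an Unknown Scale

**Lemma 4.1.** *In a DSIC mechanism, $\sum_{j\in\mathbb Z}2^{-j}p_i(2^j,b_{-i})\le2$ for all $i$ and $b_{-i}$.*

*Proof.* Let $u(v)$ and $p(v)$ be the bidder's truthful utility and payment. A bidder of value $2v$ can bid $v$, so $u(2v)\ge2u(v)+p(v)$. Equivalently,
$$\frac{p(v)}{2v}\le\frac{u(2v)}{2v}-\frac{u(v)}v.$$
The sum telescopes, and $0\le u(v)/v\le1$. $\square$

In the next two lemmas the mechanism is anonymous, DSIC and MMIC. We use $+$ and $-$ to add and remove bids from a multiset.

**Lemma 4.2.** *Let $S$ and $A$ be nonempty multisets of bids with $\min A\ge\max S$ and $|S|+|A|\le n$. Then*
$$R(S)\le R(A)+\frac k{|A|}\sum_{v\in S}v.$$

*Proof.* For each $a\in A$, (1) gives
$$R(S)\le R(S+A-a)\le R(A-a)+\sum_{v\in S}p_v(S+A-a)\le R(A)+\sum_{v\in S}v\,x_v(S+A-a).$$
If the bidder of $v$ raises her bid to $a$, the profile becomes $S-v+A$. By monotonicity and anonymity,
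$$x_v(S+A-a)\le x_a(S-v+A).$$
For fixed $v$, the right side sums to at most $k$ over $a\in A$. Now average over $a$. $\square$

So it suffices to find one large set of high bids on which revenue is small. For $0\le N\le n$ and a positive integer $L$, define
$$r_N(j)=2^{-j}\inf\{R(A):|A|=N,\text{ all bids in }A\text{ are at least }2^j\}.$$
Let $e_N$ be the supremum of the averages of $r_N$ over $L$ consecutive integers.

**Lemma 4.3.** *Let $1\le N\le n$ and let $w_N$ be a positive integer. Put $w_{a-1}=6\cdot2^{w_a}$ for $a=N,\dots,2$, and let $L=w_1$. Then $e_N\le6/w_N$ and $\log^*L\le N+\log^*w_N+O(1)$.*

*Proof.* Fix $1\le a\le N$, an integer $1\le w\le L$, and an integer $j'$. Let $A$ consist of $a-1$ bids, each at least $2^{j'}$. For $j\le j'$, (1) gives
$$2^jr_a(j)\le R(A+2^j)\le R(A)+p(2^j;A),$$
where $p(2^j;A)$ is the payment of the added bid. Divide by $2^j$, sum over $j'-w<j\le j'$, and apply Lemma 4.1. Taking the infimum over $A$ yields
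$$\sum_{j'-w<j\le j'}r_a(j)\le2+2^w\,r_{a-1}(j').$$
Given an interval $I$ of $L$ integers, sum this over the $2L$ consecutive values of $j'$ that start at $\min I$. Each $j\in I$ is counted $w$ times, so
$$e_a\le\frac{4+2^{w+1}e_{a-1}}w.$$
Take $w=w_a$. We have $e_0=0$, and inductively $e_{a-1}\le6/w_{a-1}=2^{-w_a}$ for $a\ge2$. Hence $e_a\le6/w_a$.

The bound on $\log^*L$ follows from $w_{a-1}+3\le2^{w_a+3}$. $\square$

### 4.2 The Prior

Let $Z\ge4$ be a power of two, and set
$$\nu=k2^Z,\qquad N=2Z2^Z\nu,\qquad n=\nu+N,\qquad w_N=12Z^22^Z.$$
Take $L$ from Lemma 4.3, and put $H=Z2^L$ and $V=2\nu H$. Since $\nu,Z\le L$, we have $\log^*V=O(k8^Z)$.

Let $z$ be the random variable on $\{1,\dots,Z\}$ determined by
$$\frac{\Pr[z\ge y]}{\Pr[z=y]}=2-\frac yZ.$$
Its mean $\mu=\sum_y\Pr[z\ge y]$ satisfies $\mu=2-\mu/Z<2$.

The prior is a mixture of the following states. We leave the weights unnormalized, which affects no comparison.

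- *Busy state* $j\in\{1,\dots,L\}$ has weight $1/(L2^j)$. A uniformly random set of $\nu$ bidders is present. Their values are independent copies of $2^jz$, and so are at most $H$.
- The *solo state* has weight $k/(ZV)$. One uniformly random bidder is present, with value $V$.

For $y\le Z/2$ we have $\Pr[z\ge y+1\mid z\ge y]\ge1/3$, so $\Pr[z\ge Z/2]\ge3^{-Z/2}\ge2^{-Z}$. In a busy state, split the bidders into $k$ groups of size $2^Z$. Each group contains a draw $z\ge Z/2$ with probability at least $1/2$. Therefore
$$\mathbb E[\mathrm{OPT}]\ge kZ/4.\tag{3}$$

Fix an anonymous DSIC+MMIC mechanism. Let $\bar W,\bar U,\bar R$ be the weighted contributions of the busy states to welfare, bidder utility and revenue. Let $Q_j$ be the expected total allocation in busy state $j$, and let $\bar Q=\frac1L\sum_jQ_j$. The solo state contributes at most $k/Z$ to welfare, and hence to bidder utility.

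In busy state $j$, fix a present bidder and all the other bids. Let $x(y)$ and $u(y)$ be her allocation and utility at value $2^jy$. DSIC gives $u(y)-u(y-1)\le2^jx(y)$, and $u(0)=0$. Thus
$$2^{-j}\,\mathbb E[u(z)]\le\sum_yx(y)\Pr[z\ge y]=\mathbb E\big[x(z)(2-z/Z)\big].$$
Summing over bidders and states, and using $2=\mu+\mu/Z$,
$$\bar U\le2\bar Q-\frac{\bar W}Z\le\mu\bar Q-\frac{\bar W-2k}Z.\tag{4}$$

Bids in busy state $j$ are at most $2^{j+\log Z}$. Lemmas 4.2 and 4.3 therefore give
$$\bar R\le Ze_N+\frac{2k\nu}N\le\frac1{2Z2^Z}+\frac k{Z2^Z}<\frac{2k}{Z2^Z}.\tag{5}$$

### 4.3 The Collusion

By (4), high welfare leaves the bidders worse off than a free lottery would. We will see that it also limits what the miner earns in the solo state. The collusion improves on both.

**Proposition 4.4.** *If $\bar W\ge8k$, there is an IC collusion with $C=[n]$ that makes the miner and every bidder strictly better off.*

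*Proof.* **Step 1: Cost sharing.** Let $\mathcal B$ be the finite set consisting of the empty profile and all profiles that occur in busy states. For each $v>0$, fix $c(v)\in\mathcal B$ maximizing $vQ(c)-\beta(c)$. Adding the optimality inequalities at two values shows that $Q(c(v))$ is nondecreasing. Together with optimality at $v''$, this gives
$$vQ(c(v''))-\beta(c(v''))\ \ge\ vQ(c(v'))-\beta(c(v'))\qquad(v'\le v''\le v).\tag{6}$$

The *base rule* submits nothing unless exactly $\nu$ bids are reported. In that case it submits $c(v_{\min})$, where $v_{\min}$ is the lowest report, and assigns its bids to the reporters in uniformly random order. By anonymity, each reporter is included with probability $Q(c(v_{\min}))/\nu$. Transfers are set so that each pays $\beta(c(v_{\min}))/\nu$. The miner earns zero.

The base rule is DSIC. Suppose there are $\nu-1$ other reports. A bidder whose value is at most all of them gets her favorite element of $\mathcal B$ by being truthful. Any other bidder can only lower $v_{\min}$, which does not help her by (6). Truthful utilities are nonnegative because $\mathcal B$ contains the empty profile, so reporting zero does not help either.

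In busy state $j$, let $\bar v$ be the average value of the bidders present. Then $\bar v\ge v_{\min}\ge2^j$. By (6), their total utility is at least
$$\bar v\,Q(c(2^j))-\beta(c(2^j))\ \ge\ \bar v\,\max_{c\in\mathcal B}\big(Q(c)-2^{-j}\beta(c)\big).$$
Let $s=\log(2Z^2)$. For $j>s$, profiles of busy state $j-s$ burn at most $kZ2^{j-s}$. Averaging over them shows that the maximum is at least $Q_{j-s}-kZ2^{-s}$. Since $\mathbb E[\bar v]=\mu2^j$ and $L\ge2sZ$, the weighted utility of the bidders under the base rule is at least
$$\mu\bar Q-\frac{2ks}L-2kZ2^{-s}\ \ge\ \mu\bar Q-\frac{2k}Z.\tag{7}$$

**Step 2: Revenue forgone in the solo state.** Since $\bar W\ge8k$ and $\mu<2$, some busy profile $b$ has a bidder $i$ with $x_i(b)\ge4k/\nu$. Define
$$c^*=(V,b_{-i}),\qquad x^*=x_i(c^*),\qquad G=Vx^*-\beta(c^*),\qquad\Delta=\frac{kV}\nu=2kH.$$
A bidder of value $V$ could bid $b_i$, so DSIC gives $Vx^*-p_i(c^*)\ge4\Delta-H$. The other bids in $c^*$ pay at most $kH$ in total. By (1),
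$$R(\{V\})\le R(c^*)\le G-4\Delta+(k+1)H\le G-3\Delta.$$
Put $R^*=G-\Delta$. Then
$$R^*\ge R(\{V\})+2\Delta\ge2\Delta.\tag{8}$$

**Step 3: The full collusion.** Call a report *large* if it is at least $V$.

- If no report is large, follow the base rule.
- Suppose exactly one report is large. Let $y$ and $\pi$ be that bidder's allocation and payment under the base rule. They do not depend on the size of her report, and $u=Vy-\pi$ lies in $[0,\Delta]$. With probability $\theta=(R^*+u)/G\le1$, submit $c^*$ with her transaction as the bid $V$ and all other bids fake. Otherwise submit nothing. She pays $V\theta x^*-u$.
- If $r\ge2$ reports are large, submit $c^*$ in the same way with probability $\theta=R^*/G$, for a uniformly random one of them. Each of them pays $V\theta x^*/r$.

In the last two cases, the remaining bidders receive and pay nothing.

*IC for the miner.* If some report is large, the miner earns $\theta G-u=R^*$, where $u=0$ in the third case. Otherwise it earns zero. All payments are nonnegative, and the large reports, if any, together pay at least $R^*$. So (1) holds.

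*IC for the bidders.* A bidder who faces another large report is offered a fixed probability at unit price $V$, so truthfulness is optimal. Suppose she faces none. Since $\pi\le kH\le R^*$,
$$V\theta x^*\ge\theta G=R^*+Vy-\pi\ge Vy.$$
At value $v$, a large report gives her $u+(v-V)\theta x^*$. Under the base rule, the same report would give $u+(v-V)y$. As $\theta x^*\ge y$, the change makes large reports weakly better for $v\ge V$ and weakly worse for $v<V$. Other reports are unaffected. DSIC of the base rule therefore implies DSIC here. Reporting zero gives utility zero, so truthful utilities are nonnegative.

*IR.* Without the collusion, the bidders' total utility is at most $\bar U+k/Z\le\mu\bar Q-5k/Z$, by (4). With it, they get at least the larger amount in (7). The prior, the mechanism and the induced rules are symmetric, so every bidder strictly gains. By (8) and (5), the miner gains at least
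$$\frac k{ZV}\cdot2\Delta-\bar R=\frac{2k}{Z2^Z}-\bar R>0.\qquad\square$$

**Theorem 4.5.** *For all $k\ge1$ and $M\ge2$, with absolute implied constants,*
$$\mathrm{Price}(k,M)=\Theta\Big(\log\Big(2+\frac{\log^* M}k\Big)\Big).$$

*Proof.* The upper bound is Theorem 3.5.

The price is at least 1, so for the lower bound we may assume that $\log^*M/k$ exceeds a large constant. Since $\log^*V=O(k8^Z)$, we can choose a power of two $Z=\Omega(\log(\log^*M/k))$ with $V\le M$. For the prior of Section 4.2, Proposition 4.4 shows that every anonymous DSIC+MMIC+(IC+IR)-OCA-proof mechanism has welfare at most $8k+k/Z\le9k$. By (3), the price is at least $Z/36$. $\square$

## 5 Smaller Coalitions

Lemma 3.4 relies on the grand coalition bearing all the costs of its actions. A smaller coalition can shift costs to outsiders. The next lemma turns the offer of Example 1.3 into a constraint on revenue.

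Fix a finitely supported prior whose nonzero values are powers of two, a DSIC+MMIC mechanism, and $0<\varepsilon<1/2$. Let $\mathcal B$ be the support of the prior together with the empty profile. Let $W_i=\mathbb E[b_ix_i(b)]$, and let $U_i$ be bidder $i$'s expected utility. For a set $A$ of bidders, define
$$\tau_j(A)=\max_{c\in\mathcal B}\Big((1-\varepsilon)\sum_{i\in A}x_i(c)-2^{-j}\beta(c)\Big)\in[0,k].$$
Thus $2^j\tau_j(A)$ is what the miner can earn by selling the block to $A$ at unit price $(1-\varepsilon)2^j$.

**Lemma 5.1.** *If the mechanism admits no deterministic IC+IR collusion, then for all $j$ and $C\subseteq[n]$,*
$$\mathbb E\Big[\Big(2^j\tau_j(\{i\in C:b_i\ge2^j\})-R(b)\Big)^+\Big]\le\frac1\varepsilon\sum_{i\in C}W_i.$$

*Proof.* Let $\rho=(1-\varepsilon)2^j$. For $D\subseteq C$, put
$$\Gamma_D(b)=\max_{c\in\mathcal B}\Big(\sum_{i\in D:\ b_i\ge\rho}\rho\,x_i(c)+\sum_{i\notin D:\ b_i=c_i}p_i(c)-\beta(c)\Big).$$
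Consider the collusion with members $D$ that submits a maximizing $c$, breaking ties in a fixed order. The bidders in the two sums have their real transactions submitted and pay the corresponding terms. All other bids are fake.

This collusion is IC. A member's report matters only through whether it reaches $\rho$, so she faces a posted unit price. If the miner manipulates the reports and $c$ is chosen, it collects a subset of the nonnegative terms displayed for the true $b$ and that $c$, and it loses $\beta(c)$. This is at most $\Gamma_D(b)$.

By MMIC, $\Gamma_\emptyset=R$ on $\mathcal B$. Choose a smallest $D\subseteq C$ that maximizes
$$\mathbb E[\Gamma_D]-\frac1\varepsilon\sum_{i\in D}U_i.$$
Suppose $D\ne\emptyset$. Removing a member $i$ lowers $\Gamma_D$ by at most her payment $\rho\tilde x_i$, so minimality gives $\rho\,\mathbb E[\tilde x_i]>U_i/\varepsilon$. Whenever she buys, her value is at least $2^j$. Her expected utility in the collusion is thus at least $\varepsilon2^j\,\mathbb E[\tilde x_i]>U_i$. Also $\mathbb E[\Gamma_D]>\mathbb E[R]$. So the collusion is IR, a contradiction.

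Hence $D=\emptyset$, and $\mathbb E[\Gamma_C-R]\le\frac1\varepsilon\sum_{i\in C}U_i$. On the support of the prior, $\Gamma_C(b)$ is at least $2^j\tau_j(\{i\in C:b_i\ge2^j\})$. Taking $c=b$ shows that it is also at least $R(b)-\sum_{i\in C}p_i(b)$. The left side of the lemma is therefore at most
$$\sum_{i\in C}\big(U_i/\varepsilon+\mathbb E[p_i]\big)\le\frac1\varepsilon\sum_{i\in C}W_i.\qquad\square$$

**Theorem 5.2.** *Suppose $\log M\ge k^2$. There is an exchangeable, finitely supported prior with nonzero values in $[1,M]$ under which every DSIC+MMIC+(IC+IR)-SCP mechanism, anonymous or not, satisfies*
$$\mathbb E[W]\le O\big(\sqrt{k/\log M}\big)\cdot\mathbb E[\mathrm{OPT}].$$
*This holds even if only deterministic collusions must be resisted.*

*Proof.* We may assume that $M$ is large. Let $L=\lfloor\frac12\log M\rfloor$, and let $K$ be the power of two in $[\sqrt{kL},2\sqrt{kL})$. Then $K\ge k$ and $K2^L\le M$. Set
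$$\varepsilon=\frac1L,\qquad s=\lceil\log(2K/\varepsilon)\rceil,\qquad\delta=\frac{\varepsilon^2}{2KL},\qquad\pi_j=\delta^{(L-j)/s},\qquad n=\lceil1/\pi_1\rceil.$$

*The prior.* State $j\in\{1,\dots,L\}$ has unnormalized weight $2^{-j}$, and $\mathbb E_j$ denotes expectation in that state. Each bidder belongs to the set $S$ of present bidders independently with probability $\pi_j$. If $S\ne\emptyset$, one uniformly random member of $S$, the *high bidder*, has value $K2^j$. The other members have value $2^j$. Since $S\neq\emptyset$ with probability at least $1/2$,
$$KL/2\le\mathbb E[\mathrm{OPT}]\le2KL.$$

*The miner must earn the going rate.* For $1\le j\le L+s$, let $\gamma_j$ be the expectation of $\tau_j$ on a random set that contains each bidder independently with probability $\delta\pi_j=\pi_{j-s}$.

Let $C$ contain each bidder independently with probability $\delta$. In state $j$, the set $C\cap S$ has the distribution that defines $\gamma_j$. Apply Lemma 5.1, keep only state $j$ on the left, and average over $C$. This gives
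$$\gamma_j-2^{-j}\,\mathbb E_j[R]\le\frac\delta\varepsilon\cdot2KL=\varepsilon.$$
A profile $b$ of state $j$ has $\beta(b)\le2K2^j$. Taking $c=b$ in the definition of $\tau_{j+s}(S)$ gives $Q(b)\le\tau_{j+s}(S)+\varepsilon k+\varepsilon$. Since $\mathbb E_j[\tau_{j+s}(S)]=\gamma_{j+s}$ and $0\le\gamma_j\le k$,
$$\sum_{j=1}^L\mathbb E_j\big[Q-2^{-j}R\big]\le\sum_{j=1}^L(\gamma_{j+s}-\gamma_j+3\varepsilon k)\le k(s+3).\tag{9}$$

*The high bidder is rarely served.* Let $P_i(v)$ be bidder $i$'s payment when she bids $v$ alone. Suppose $i$ is the high bidder in a profile $b$ of state $j$. Apply (1) with $T$ consisting of all the other bidders. They pay at most $2^j(Q(b)-x_i(b))$, so
$$x_i(b)\le2^{-j}P_i(K2^j)+Q(b)-2^{-j}R(b).$$
By Lemma 4.1, $\sum_j2^{-j}P_i(K2^j)\le2K$ for every $i$. In each state, a given bidder is the high bidder with probability at most $1/n$, and $Q=R=0$ when $S=\emptyset$. Together with (9), this shows that the high bidder's expected allocation, summed over the $L$ states, is at most $2K+k(s+3)$.

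The other bidders contribute at most $kL$ to welfare. Therefore
$$\frac{\mathbb E[W]}{\mathbb E[\mathrm{OPT}]}\le\frac{kL+K\big(2K+k(s+3)\big)}{KL/2}=\frac{2k}K+\frac{4K}L+\frac{2k(s+3)}L.$$
Since $s=O(\log L)$ and $k=O(\sqrt L)$, each term is $O(\sqrt{k/L})$. $\square$
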